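# Bandwidth sharing with mixed schedulers: instability and critical load

Claude

*Autonomous unpublished manuscript*

**Abstract**

When round trip times are negligible, fixed end to end windows realize proportional fairness if all links are FIFO, and max-min fairness if all links implement fair queueing. Under random traffic, both allocations are stable whenever every link is loaded below its capacity. We show that this property can be lost when the two disciplines coexist. We use the Markovian flow level model, with Poisson arrivals, exponential document sizes, equal windows and instantaneous rate adjustment. For every $\delta>0$ we construct a network in which no link has load above $\delta$, yet the number of transfers in progress is transient. These networks are large, and their mean document sizes depend on the route. We also determine the worst case load that can be carried, up to a polylogarithmic factor. If each route crosses at most $k$ fair queueing links, every load below $4\sqrt{k+1}/(1+\sqrt{k+1})^2$ is stable, whereas some such networks are unstable at load $O(k^{-1/2}\log^7k)$. When FIFO is replaced by the discipline realizing $\alpha$-fairness, the exponent $1/2$ becomes $1/(1+\alpha)$.

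## 1 Introduction

The share of bandwidth obtained by a window controlled flow depends on the scheduling discipline of the links it crosses. Massoulié and Roberts [10] made this dependence precise. For negligible round trip times, FIFO gives proportional fairness, fair queueing gives max-min fairness, and service in proportion to the square roots of the backlogs minimizes potential delay. Each of these results concerns a fixed set of flows and a network whose links all use the same discipline. In practice flows come and go, and schedulers are chosen link by link. We ask how much traffic such a network can carry.

For a network with a single discipline, the answer is known. In the flow level model of [11], max-min and proportional fairness are stable as soon as every link is offered less traffic than its capacity [5]. Bonald and Massoulié [2] proved the same for all the $\alpha$-fair allocations of Mo and Walrand [13]. Later work has relaxed the assumption of exponential document sizes [4, 7, 9]. These results suggest that the choice among fair schedulers has no bearing on the traffic capacity of a network.

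The examples of instability below capacity that we know of in this model abandon fair sharing or single path routing. They use class based scheduling [2], size based scheduling [16], sources without congestion control [6], or uncoordinated multipath routing [8]. Tang et al. [15] showed that heterogeneous congestion signals can produce several equilibria for a fixed set of flows. To our knowledge, the stability of a network combining different fair schedulers has not been determined.

We show that a mixture of FIFO and fair queueing can be unstable at arbitrarily low load. All flows have the same window, no link distinguishes between classes of traffic, and no data is lost. The same network, with the same traffic, is stable if all its links are made FIFO, and also if they all implement fair queueing.

We also quantify the loss. If routes cross at most $k$ fair queueing links, the largest load that every network can carry is $k^{-1/2}$, up to a polylogarithmic factor. For small $k$ the guarantee is strong. At least 97% of the capacity is usable with one fair queueing link per route, and at least 92% with two, as when fair queueing is confined to the access links.

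The stability proof uses the Lyapunov functions of [2], together with a comparison between the two ways in which link prices combine along a route. The instability is a growing oscillation, as in the queueing networks of Rybko and Stolyar [14]. Long chains of stages were used to reach low loads in packet level FIFO networks by Bramson [3] and by Bhattacharjee et al. [1]. In those examples, work is passed from one queue to the next. Here a transfer occupies all its links at once and then leaves, so a different mechanism is needed.

Section 2 describes the model. Section 3 identifies loads which can always be carried. Section 4 constructs the unstable networks and deduces the order of the critical load. Section 5 states what remains open.

## 2 Bandwidth sharing with mixed schedulers

### 2.1 Network model

There are finitely many links, link $l$ having capacity $C_l>0$, and a finite set $\mathcal R$ of routes. A route is a non-empty set of links. Route $r$ carries $n_r$ fluid flows and has round trip time $T_r\ge0$ in the absence of queueing. All flows have the same window, which we take as the unit of data.

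Fix $\alpha>0$. Links are of two kinds. A *fair queueing* link gives a common rate to its backlogged flows, and no larger rate to the others. An *ordinary* link serves flows in proportion to the power $1/\alpha$ of their backlogs. In a static regime, FIFO corresponds to $\alpha=1$, and the square root discipline of [10] corresponds to $\alpha=2$. We write $\mathcal F$ and $\mathcal P$ for the sets of fair queueing and ordinary links.

### 2.2 Static regimes

Let $\lambda_r$ be the rate of a flow on route $r$. Let $\Lambda_r=n_r\lambda_r$, with $\Lambda_r=0$ if $n_r=0$. We attach a price $p_l\ge0$ to each link, equal to zero if its buffer is empty. At an ordinary link, the price is defined by the fact that a flow of rate $\lambda$ has backlog $p_l\lambda^\alpha$. At a fair queueing link, $p_l^{-1/\alpha}$ is the rate of the backlogged flows. Since servers do not idle,

$$\sum_{r\ni l}\Lambda_r\le C_l,\quad\text{with equality if }p_l>0. \tag{1}$$

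As in [10], the window of a flow is the sum of its data in transit and its backlogs. Whatever is neither in transit nor at an ordinary link must wait at a fair queueing link, where the flow then receives the common rate. Hence, for $n_r>0$,

$$\max\Big\{T_r\lambda_r+\lambda_r^\alpha\sum_{l\in r\cap\mathcal P}p_l,\ \ \lambda_r^\alpha\max_{l\in r\cap\mathcal F}p_l\Big\}=1, \tag{2}$$

where an empty maximum is zero. We call $\Lambda$ a *static allocation* for $n\in\mathbb R_+^{\mathcal R}$ if (1) and (2) hold for some prices.

A static allocation always exists. To see this, let $\lambda_r(p)$ be the largest $\lambda\le2\max_lC_l/n_r$ at which the left side of (2) is at most one. This is a continuous function of $p$. Apply Brouwer's theorem to the map sending $p_l$ to the projection on $[0,\bar p]$ of $p_l+\sum_{r\ni l}n_r\lambda_r(p)-C_l$. Since $\lambda_r(p)\le p_l^{-1/\alpha}$ for $l\in r$, no coordinate of a fixed point equals $\bar p$ when $\bar p$ is large. Thus (1) holds. The upper bound imposed on $\lambda$ is then inactive, which gives (2).

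The linear network shows how the two disciplines differ. Take $J$ links of unit capacity, $\alpha=1$ and $T_r=0$. Put $x_0$ flows on a route crossing every link, and $x$ flows on each single link route. The long route receives a total rate of

$$\frac{x_0}{x_0+x}\ \text{ under fair queueing},\qquad\frac{x_0}{x_0+Jx}\ \text{ under FIFO}.$$

If $x\ll x_0\ll Jx$, it takes almost all the bandwidth in the first case and almost none in the second. Our construction arranges such approximate priorities in a cycle.

If each link in this example is replaced by two links in series, one of each kind, both allocations are static. Static allocations are therefore not always unique. We fix an arbitrary *selection* $n\mapsto\Lambda(n)$ among them. All our results hold for every selection.

### 2.3 Random traffic

Documents arrive on route $r$ as a Poisson process of rate $\mu_r\rho_r>0$. Their sizes are exponential with mean $1/\mu_r$. As is usual in flow level models, rates are assumed to settle instantly after each arrival or departure. Thus $n(t)$ is an irreducible Markov process in which $n_r$ increases by one at rate $\mu_r\rho_r$ and decreases by one at rate $\mu_r\Lambda_r(n)$.

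The *load* of the network is
$$\max_l\frac1{C_l}\sum_{r\ni l}\rho_r .$$
The network is *stable* if $n(t)$ is positive recurrent. This is impossible when the load exceeds one.

## 3 Loads which can always be carried

**Theorem 1.** *Suppose that each route crosses at most $k$ fair queueing links and at most $h$ ordinary links, where $h\ge1$. For any round trip times and any selection, the network is stable if its load is less than*

$$\max\big\{(k+1)^{-1/(1+\alpha)},\ h^{-1/\alpha}\big\}. \tag{3}$$

*When $\alpha=1$, it is also stable if its load is less than*

$$\frac{4\sqrt{k+1}}{(1+\sqrt{k+1})^2}. \tag{4}$$

**Proof:** Let $\delta_0$ be the load. For $q\ge\alpha$ and $\delta\in(\delta_0,1)$, set
$$H=h^{q/\alpha-1},\qquad\varphi(x)=x^q(1-x),\qquad c=\max_{0\le x\le1}\frac{\varphi(x)}{1-\delta x}\in(0,1].$$
We first show that the network is stable if

$$(k+1)\,H\,\delta^{1+q}c^2<1. \tag{5}$$

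Choose $\beta>1$ such that $\beta$ times the left side of (5) is at most one. Put $N_r=\sum_{l\in r}p_l^{q/\alpha}$. There is a constant $b$, independent of the state, such that

$$\frac{N_r}{k+1}\le\lambda_r^{-q}\le\beta HN_r+b\qquad\text{whenever }n_r>0. \tag{6}$$

For the left inequality, (2) shows that each fair queueing link contributes at most $\lambda_r^{-q}$ to $N_r$. Since $q\ge\alpha$, the ordinary links together also contribute at most $\lambda_r^{-q}$.

For the right inequality, define $\epsilon>0$ by $(1-\epsilon)^{-q/\alpha}=\beta$. If $T_r\lambda_r>\epsilon$, then $\lambda_r^{-q}\le(T_r/\epsilon)^q$. Otherwise (2) gives
$$(1-\epsilon)\lambda_r^{-\alpha}\le\max\Big\{\sum_{l\in r\cap\mathcal P}p_l,\ \max_{l\in r\cap\mathcal F}p_l\Big\},$$
and by Hölder's inequality the power $q/\alpha$ of the right side is at most $HN_r$.

Next, $\varphi(y)\le c(1-\delta y)$ for $y\in[0,1]$. Substituting $y=1/(\delta x)$ and rearranging yields

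$$\varphi(x)\le\frac{1-\delta x}{c\,\delta^{1+q}}\qquad\text{for }x\ge1/\delta. \tag{7}$$

Let $x_r=\Lambda_r/\rho_r$ and $\kappa=\beta Hc$. We claim that, for every route,

$$(n_r/\rho_r)^q(1-x_r)\le\kappa N_r(1-\delta x_r)+b. \tag{8}$$

This is clear if $n_r=0$. Otherwise the left side equals $\lambda_r^{-q}\varphi(x_r)$. For $x_r\le1$, use the right inequality in (6) and the definition of $c$. For $1<x_r\le1/\delta$, the left side of (8) is negative and the right side is not. For $x_r>1/\delta$, use the left inequality in (6), then (7), and then $\kappa\le1/((k+1)c\delta^{1+q})$.

Multiply (8) by $\rho_r$ and sum over routes. By (1),

$$\sum_r(n_r/\rho_r)^q(\rho_r-\Lambda_r)\le-\kappa(\delta-\delta_0)\sum_lC_l\,p_l^{q/\alpha}+b\sum_r\rho_r. \tag{9}$$

Since $1/\lambda_r\ge n_r/\max_lC_l$, (6) shows that the right side of (9) is at most $b'-\kappa'|n|^q$, for some constants $b'$ and $\kappa'>0$. The left side differs by $o(|n|^q)$ from the drift of
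$$V(n)=\sum_r\frac{n_r^{1+q}}{(1+q)\mu_r\rho_r^q}.$$
The drift is therefore at most $-1$ outside a finite set. Foster's criterion gives positive recurrence.

It remains to satisfy (5). Taking $q=\alpha$ and using $c\le1$ gives the first term of (3). If $\delta<h^{-1/\alpha}$, then (5) holds for large $q$, which gives the second term. Finally, for $q=\alpha=1$, differentiation gives $c=(1+\sqrt{1-\delta})^{-2}$. Condition (5) then reads
$$\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}<\frac1{\sqrt{k+1}},$$
which holds exactly when $\delta$ is less than (4). □

**Remark 1.** *The cases $k=0$ and $h=1$ recover stability at all loads below one for networks with a single discipline. For $k=1,2,3$, the bound (4) exceeds $0.970$, $0.928$ and $0.888$ respectively.*

## 4 Instability at low load

**Theorem 2.** *For each $\alpha>0$ there is a constant $C$ with the following property. For every $\delta\in(0,1/2]$ there is a network, with route dependent mean document sizes and load at most $\delta$, such that:*

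*(i) each link is used by at most four routes, and each route crosses at most*
$$C\,\delta^{-(1+\alpha)}\big(\log(1/\delta)\big)^{7\alpha+1}$$
*fair queueing links;*

*(ii) for any round trip times and any selection, $n(t)$ is transient, and from every initial state $\liminf_{t\to\infty}|n(t)|/t>0$ with positive probability.*

The proof occupies Sections 4.1 to 4.4. The routes are grouped into classes placed on a ring. A class is almost denied service for a long period and accumulates work. When released, it saturates its links for a short time and denies service to classes further along the ring. Each class contains *timers*, which decide when the next class is released, and *guards*, whose service periods overlap and keep later classes waiting without interruption.

Fair queueing lets a few routes with many flows block many routes with few flows. Ordinary links allow the reverse, which closes the ring.

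### 4.1 The network

Let $L$ be an integer larger than a suitable absolute constant. In Sections 4.1 to 4.3, the constants implied by $O(\cdot)$ are absolute. Set
$$\rho=2^{-L},\qquad\theta=L^{-4},\qquad\eta=\theta\rho/L^2,\qquad g=L+\tfrac1{10},$$
$$M=1+\Big\lceil\frac{8\log(1/\theta)}{L\rho}\Big\rceil,\qquad\gamma=\Big\lceil\big(6M\eta^{-\alpha L}\big)^{1/(L-1)}\Big\rceil,\qquad K=(2M+3)L.$$
Since $L$ is large, $g\rho\le\theta$.

**Routes.** The classes are indexed by $a\in\mathbb Z/K\mathbb Z$. The *level* of class $a$ is $i(a)=a\bmod L\in\{0,\dots,L-1\}$. A class of level $i$ contains $\gamma^i$ timers and $\gamma^i$ guards, each family being numbered from $0$. Timers and guards are called *units*.

A unit consists of three routes, one *early* and two *late*. We set $M_r=M$ for an early route and $M_r=M-1$ for a late route. A route of a timer has $\rho_r=\rho/3$, and a route of a guard has $\rho_r=g\rho/3$. A route of level $i$ has $\mu_r=\eta^i$.

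**Parents.** For $i\le L-2$, a unit of level $i$ with number $x$ *covers* the units of level $i+1$ whose number $x'$ satisfies $\lfloor x'/\gamma\rfloor=x$. Every unit of level $L-1$ covers every unit of level $0$.

Let $r$ be a route of a unit $v$ in class $b$. The *parents* of $r$ are the units which cover $v$ and are either

- timers of class $b-1$, or
- guards of class $b-1-jL$, for some $1\le j\le M_r$.

We call $r$ a *child* of each of its parents.

**Links.** For each route $r$ and each parent $u$ of $r$, there is a link $\ell(u,r)$ of capacity $1$, used by $r$ and by the three routes of $u$. It is ordinary if $u$ has level $L-1$, and implements fair queueing otherwise. Each route also crosses a private fair queueing link of capacity $2/5$.

Every route thus has rate at most $2/5$, and every unit has total rate at most $1$. The load is at most $4g\rho/3\le2L\rho$. A unit has at most $6M\gamma$ children, and a route of positive level has at most $M+1$ parents. The number of fair queueing links on a route is therefore at most

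$$6M\gamma+M+2\le9M\gamma. \tag{10}$$

### 4.2 Static allocations

In this subsection and the next we take $T_r=0$. Positive round trip times will disappear in the limit of Section 4.4. We describe the state by the workloads $w_r=n_r/\mu_r$, and denote by $\mathcal S(w)$ the set of static allocations. For a unit or other set $S$ of routes, $w_S$, $n_S$ and $\Lambda_S$ denote sums over $S$.

For a route $r$ of a unit $u$, with $w_r>0$, equation (2) becomes

$$(n_r/\Lambda_r)^\alpha=\max\{p_r^{\rm in},\ p_u^{\rm out},\ p_r^{\rm priv}\}. \tag{11}$$

Here $p_r^{\rm priv}$ is the price of the private link. The term $p_r^{\rm in}$ combines the prices of the links $\ell(\cdot,r)$: it is their sum at level $0$ and their maximum at other levels. The term $p_u^{\rm out}$ combines the prices of the links $\ell(u,\cdot)$: it is their sum at level $L-1$ and their maximum at other levels.

The first lemma shows that a unit cannot block its children unless all three of its routes are being served.

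**Lemma 1.** *Let $\Lambda\in\mathcal S(w)$. Let $S$ consist of two or three routes of a unit $v$, with $w_S>0$. Suppose that every parent of every route in $S$ contains a route of rate at most $1/30$. Then $\Lambda_S\ge1/6$.*

**Proof:** Take $r\in S$ with $w_r>0$. By (11), it crosses a link with positive price, and this link is saturated. If it is the private link, $\Lambda_r=2/5$. If it is $\ell(u,r)$, then $\Lambda_u\le4/5+1/30=5/6$, so $\Lambda_r\ge1/6$. If it is $\ell(v,r')$, at most two of its four routes lie outside $S$, so $\Lambda_S\ge1/5$. □

Call a unit $u$ *dominant* in state $w$ if, for all routes $r,r'$ of $u$,

$$w_r<\tfrac43w_{r'}\qquad\text{and}\qquad\sum_{u'\text{ parent of }r}(5n_{u'})^\alpha<n_r^\alpha. \tag{12}$$

This is an open condition on $w$.

At levels $0,\dots,L-2$, a *block* is a single unit. At level $L-1$, a block is the set of all timers, or of all guards, of one class. The units of a block have the same children.

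**Lemma 2.** *Let $\Lambda\in\mathcal S(w)$.*

*(a) If $u$ is dominant, then $\Lambda_r=\Lambda_uw_r/w_u$ for each route $r$ of $u$.*

*(b) Suppose that all units of a block $U$ are dominant. Let $w^-=\min_{u\in U}w_u$, and let $w^+$ be the largest workload of a child of $U$. Then every child has rate at most $\eta w^+/w^-$, and $\Lambda_u\ge1-\eta w^+/w^-$ for every $u\in U$.*

**Proof:** (a) Let $r$ be a route of $u$. If $\ell(u',r)$ has positive price, then $\Lambda_{u'}\ge3/5$, so some route of $u'$ has rate at least $1/5$. Applying (11) to that route bounds the price by $(5n_{u'})^\alpha$. By (12), $p_r^{\rm in}<n_r^\alpha\le(n_r/\Lambda_r)^\alpha$. The term $p_r^{\rm in}$ can thus be omitted from (11).

Suppose that $p_r^{\rm priv}>0$. Then $\Lambda_r=2/5$, so another route $r'$ of $u$ has $\Lambda_{r'}\le3/10$ and $p_{r'}^{\rm priv}=0$. By (11), $n_{r'}/\Lambda_{r'}\le n_r/\Lambda_r$. This gives $n_r\ge\frac43n_{r'}$, contrary to (12).

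Hence $(n_r/\Lambda_r)^\alpha=p_u^{\rm out}$ for all three routes. This proves (a), and also shows that

$$p_u^{\rm out}=(n_u/\Lambda_u)^\alpha\ge n_u^\alpha>0. \tag{13}$$

(b) Let $y$ be the largest rate of a child. By (13), each $u\in U$ has a saturated link $\ell(u,\cdot)$. Thus $\Lambda_u=1-y$, and $\ell(u,r)$ can have positive price only if $\Lambda_r=y$. It suffices to show $y\le\eta w^+/w^-$, and we may assume $y>0$.

At a level $i\le L-2$ we have $U=\{u\}$. For a child $r$ whose link attains the maximum in $p_u^{\rm out}$,
$$n_u^\alpha\le p_{\ell(u,r)}\le(n_r/y)^\alpha.$$
Since $n_u=\eta^iw^-$ and $n_r\le\eta^{i+1}w^+$, the bound follows.

At level $L-1$ there are at most $6M$ children, and each has $n_r=w_r$. Summing the prices first by unit and then by child gives
$$\gamma^{L-1}(\eta^{L-1}w^-)^\alpha\le\sum_{u\in U}\sum_rp_{\ell(u,r)}\le\sum_{r\text{ child}:\,\Lambda_r=y}p_r^{\rm in}\le6M(w^+/y)^\alpha.$$
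The bound now follows from $\gamma^{L-1}\ge6M\eta^{-\alpha L}$. □

### 4.3 Fluid trajectories

A *fluid trajectory* is a Lipschitz function $w:[1,2]\to\mathbb R_+^{\mathcal R}$ with the following property. For almost every $t$, there is a vector $\bar\Lambda$ in the closed convex hull of $\mathcal S(w(t))$ such that
$$\dot w_r(t)=\rho_r-\bar\Lambda_r\qquad\text{whenever }w_r(t)>0.$$
Note that $\dot w_r=0$ almost everywhere on $\{w_r=0\}$. For a given state, the conclusions of Lemmas 1 and 2 are linear in $\Lambda$. If they hold throughout $\mathcal S(w(t))$, they therefore hold for $\bar\Lambda$.

#### 4.3.1 The states visited by the oscillation

Fix a class $a$. The *offset* of class $b$, and of its units and routes, is $d=b-a\bmod K\in\{0,\dots,K-1\}$. Relative to $a$, we use the following terms.

- The timers of class $a$, and the guards of classes $a-e$ for $0\le e\le L-1$, are *running*.
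- The guards of class $a-L$ are *expiring*.
- A route with $1\le d\le M_rL+2$ is *waiting*.
- All routes not covered by these three cases are *free*.

A unit has zero, two or three free routes. We record three facts.

**(F1)** *A route with $2\le d\le M_rL+1$ is a child of a block of running guards.* Take $j=\lceil(d-1)/L\rceil$ in the definition of parents.

**(F2)** *The parents of a running or expiring route consist of free routes.* Their offsets are at least $K-L-1-ML\ge ML+3$. They are at most $K-1$ for timers, and at most $K-L-1$ for guards.

**(F3)** *A parent of a free route of offset $d$ contains either a route to which (F1) applies or a free route of smaller offset.* Indeed, $d\ge M_rL+3$, so the parent has offset $d'\in[2,d-1]$, with $d'\le K-L-2$ if it is a guard. If $d'\le ML+1$, (F1) applies to its early route. Otherwise its late routes are free.

Fact (F3) is the reason for distinguishing early and late routes. We have little control over a route at the moment when its service begins to be denied, but another route of its unit is then blocked or empty. The device is analogous to changing the inputs of a gate one at a time in asynchronous circuit design.

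Put $D=(M-1)L+1$ and $\zeta=(1+\rho/4)^{-1}$. The choice of $M$ ensures that $\zeta^{D-1}\le\theta$. Let $Z$ be the number of units. Choose $\varepsilon>0$ so small that $\varepsilon'=30^Z\varepsilon$ satisfies

$$\varepsilon'\le\theta\rho,\qquad Z(30\varepsilon')^\alpha<(\eta^L\theta\rho/4)^\alpha. \tag{14}$$

Call a unit *balanced* if $w_r\le\frac54w_{r'}$ for all its routes $r,r'$. Each route of a balanced unit $u$ has workload at least $w_u/4$. Hence (F2) and (14) give a fourth fact.

**(F4)** *If every free route has workload at most $2\varepsilon'$, then every balanced running unit with $w_u\ge\theta\rho$ is dominant.*

Let $G_a$ be the set of $w\in\mathbb R_+^{\mathcal R}$ satisfying the following inequalities.

- **(G1)** Every route has $w_r\le(1+\theta)\rho_r$.
- **(G2)** Every route of offset $1\le d\le D$ has $w_r\ge(1-\theta-\zeta^{D-d})\rho_r$.
- **(G3)** Every running unit is balanced.
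- **(G4)** All timers $u,u'$ of class $a$ satisfy $|w_u-\rho|\le L^{-3/2}\rho$ and $|w_u-w_{u'}|\le(i(a)+1)L^{-3}\rho$.
- **(G5)** For $0\le e\le L$, every guard of class $a-e$ has $|w_u-(g-e)\rho|\le(e+1)\rho/(200L)$.
- **(G6)** Every free route has $w_r\le\varepsilon$.

The set $G_a$ is compact. It has non-empty interior relative to the orthant. Indeed, all the inequalities are strict if waiting routes and the routes of running timers have $w_r=\rho_r$, the guards in (G5) have $w_r=(g-e)\rho/3$, and free routes are empty.

#### 4.3.2 Passing from one class to the next

**Lemma 3.** *For every fluid trajectory with $w(1)\in G_a$, there is a time $t_*\in[1+\rho/2,\,1+2\rho]$ at which $w(t_*)/t_*$ satisfies all the inequalities defining $G_{a+1}$ strictly.*

**Proof:** We work on the interval $I=[1,\,1+1.05\rho]$. By (G1),

$$w_r(t)\le(t+\theta)\rho_r\le L\rho\qquad\text{on }I. \tag{15}$$

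By (G5), a running guard starts with workload at least $1.09\rho$. Its workload is therefore at least $\rho/25$ throughout $I$.

While a unit is dominant, Lemma 2(a) gives, for two of its routes,

$$\frac{d}{dt}\log\frac{w_r}{w_{r'}}=\rho_r\Big(\frac1{w_r}-\frac1{w_{r'}}\Big). \tag{16}$$

Any ratio greater than one thus decreases strictly, and a balanced unit stays balanced.

*Step 1: running guards and free routes.* By (F4), the running guards are dominant at time $1$. Consider an interval $[1,t^\circ)\subset I$ on which they all remain dominant. On this interval, Lemma 2(b) and (15) bound the rates of their children by $25L\eta\le\theta\rho/10$. By (F1), every static allocation then satisfies

$$\begin{aligned}\Lambda_r&\le\theta\rho/10&&\text{if }2\le d\le M_rL+1,\\ \Lambda_u&\ge1-\theta\rho/10&&\text{if }u\text{ is a running guard.}\end{aligned} \tag{17}$$

List the units containing free routes in order of increasing offset. Let $S_j$ be the set of free routes of the $j$-th unit, and put $\varepsilon_j=30^j\varepsilon$. We show by induction that $w_{S_j}=0$ on $[1+\varepsilon_j,t^\circ)$.

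At time $1+\varepsilon_{j-1}$ we have $w_{S_j}\le3\varepsilon+\varepsilon_{j-1}\le4\varepsilon_{j-1}$. From then until $t^\circ$, every parent of a route of $S_j$ contains a route which is empty or has rate at most $\theta\rho/10$. This follows from (F3), (17) and the induction hypothesis. By Lemma 1,
$$\dot w_{S_j}\le g\rho-\tfrac16\le-\tfrac17\qquad\text{almost everywhere on }\{w_{S_j}>0\}.$$
So $S_j$ empties within a further time $28\varepsilon_{j-1}$ and stays empty. This completes the induction.

It follows that free routes have workload at most $2\varepsilon'$ on $[1,t^\circ]$. By (16), the running guards are still balanced at $t^\circ$, and by (F4) they are still dominant. There is thus no first time in $I$ at which dominance fails. Consequently, (17) holds throughout $I$. Free routes have workload at most $2\varepsilon'$ on $I$, and are empty from time $1+\varepsilon'$ onwards.

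*Step 2: expiring guards.* From time $1+\varepsilon'$, the parents of running and expiring routes are empty, by (F2). Lemma 1 shows that the workload of a running or expiring unit then decreases at rate at least $1/7$ while positive, and stays at zero once it vanishes. An expiring guard starts with workload at most $0.11\rho$. It is therefore empty from time $1+0.77\rho+8\varepsilon'\le1+0.8\rho$ onwards.

*Step 3: running timers.* By (F4) and (16), each timer of class $a$ remains dominant until its workload reaches $\theta\rho$. While all timers of a block are above this value, Lemma 2(b) and (15) bound the rates of their children by $\eta L/\theta\le\theta$. These timers then satisfy

$$-1\le\dot w_u\le-1+2\theta. \tag{18}$$

Let $t'$ be the first time at which some timer of class $a$ has workload $\theta\rho$, and write $i=i(a)$. By (G4) and (18), $t'=1+\rho+O(L^{-3/2}\rho)$. At that time, every timer of the class has workload at most $(i+1)L^{-3}\rho+O(\theta\rho)$.

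Let $t_*$ be the first time at which all these timers are empty. By Step 2,

$$t_*-t'=O(L^{-2}\rho),\qquad t_*=1+\rho+O(L^{-3/2}\rho). \tag{19}$$

In particular $t_*\in I$ and $t_*>1+0.8\rho$.

If $i\le L-2$, each timer is a block by itself. It then obeys (18) until its own workload reaches $\theta\rho$, and empties within a further time $7\theta\rho$. In this case we have the sharper estimate

$$t_*-t'\le(i+1)L^{-3}\rho+O(\theta\rho). \tag{20}$$

*Step 4: the state at time $t_*$.* We check the inequalities of $G_{a+1}$ for $w(t_*)/t_*$. Inequality (G1) is strict by (15), since $t_*>1$.

Inequality (G2) is strict at new offset $D$, because its right side is negative. A route of new offset $d<D$ had offset $d+1\in[2,D]$. By (17), it has been served at rate at most $\theta\rho_r$, so that
$$w_r(t_*)\ge\big((1-\theta)t_*-\zeta^{D-d-1}\big)\rho_r.$$
Since $1/t_*<\zeta$, (G2) is strict for this route too.

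Now consider a route $r$ of class $a+1$. By (G1) and (G2), $w_r(1)=\rho_r(1+O(\theta))$. Until $t'$ it is served at rate at most $\theta$, by Step 3. Let $\sigma_r\ge0$ be the service it receives during $[t',t_*]$. Then

$$w_r(t_*)/t_*=\rho_r-\sigma_r+O(\theta\rho_r), \tag{21}$$

and the sum of the $\sigma_r$ over a unit is at most $t_*-t'$.

By (19) and (21), the units of class $a+1$ are strictly balanced. Its timers have normalized workload $\rho+O(L^{-2}\rho)$, and its guards have normalized workload $g\rho+O(L^{-2}\rho)$. This gives strictly the first part of (G4), and (G5) for $e=0$.

If $i\le L-2$, (20) and (21) bound the difference between the normalized workloads of two timers of class $a+1$ by
$$(i+1)L^{-3}\rho+O(L^{-4}\rho)<(i+2)L^{-3}\rho.$$
If $i=L-1$, class $a+1$ has only one timer. In both cases the second part of (G4) is strict.

Next take a guard of class $a-e$, with $0\le e\le L-1$. By (17) and (19), its workload has decreased by $\rho+O(L^{-3/2}\rho)$. Division by $t_*$ changes it by $O(L\rho^2)$. The error in (G5) has thus grown by less than $\rho/(200L)$, while $e$ has increased by one. So (G5) is strict. By (16), this guard is strictly balanced, which completes (G3).

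Finally, a route which is free relative to $a+1$ was either free relative to $a$, or belonged to an expiring guard or a running timer. By Steps 1 to 3 it is empty at $t_*$, so (G6) is strict. □

### 4.4 The random system

We now allow arbitrary round trip times and an arbitrary selection. Deducing transience from diverging fluid trajectories is a classical method [12]. We give the argument in full, since the selection need not be continuous.

Let $W_r(t)=n_r(t)/\mu_r$. For $s\le t$,
$$W_r(t)=W_r(s)+\rho_r(t-s)-\int_s^t\Lambda_r(n(\tau))\,d\tau+Y_r(t)-Y_r(s),$$
where $Y_r$ is a martingale whose predictable quadratic variation grows at a bounded rate.

**Lemma 4.** *There are $\xi\in(0,\rho]$ and $\bar s<\infty$ with the following property. Suppose that $s\ge\bar s$, that $W(s)/s\in G_a$, and that*

$$\max_r\sup_{s\le t\le2s}|Y_r(t)-Y_r(s)|\le\xi s. \tag{22}$$

*Then $W(t)/t\in G_{a+1}$ for some $t\in[(1+\rho/2)s,\,(1+2\rho)s]$.*

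**Proof:** Otherwise there is a sequence of sample paths violating the statement for a common $a$, with $s_j\to\infty$ and $\xi_j\to0$. For $t\in[1,2]$, let $w^j(t)=W(s_jt)/s_j$ and $\Lambda^j(t)=\Lambda(n(s_jt))$ on the $j$-th path.

Along a subsequence, $w^j(1)$ converges in $G_a$, and $\Lambda^j$ converges weakly in $L^2$ to some $\hat\Lambda$. Then $w^j$ converges uniformly to a Lipschitz function $w$ with $\dot w_r=\rho_r-\hat\Lambda_r$. We show that $w$ is a fluid trajectory.

Fix $t$ and a limit point $\Lambda^*$ of $\Lambda^j(t)$. A link with positive price carries a route with $\Lambda_r\ge C_l/4$. Also, (2) implies

$$p_l\Lambda_r^\alpha\le n_r^\alpha\qquad\text{for }l\in r. \tag{23}$$

The prices divided by $s_j^\alpha$ are therefore bounded. Along a further subsequence they converge to some $p^*$, and $(\Lambda^*,p^*)$ satisfies (1).

If $w_r(t)>0$, then $T_r\lambda_r\to0$. Multiplying (2) by $(n_r/s_j)^\alpha$ and passing to the limit gives (2) for the state $w(t)$, with $T_r=0$. If $w_r(t)=0$, then (23) shows that $\Lambda_r^*=0$ whenever $r$ crosses a link with $p_l^*>0$. Hence, setting to zero the coordinates of $\Lambda^*$ for which $w_r(t)=0$ produces an element of $\mathcal S(w(t))$.

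By Mazur's lemma, for almost every $t$ the vector $\hat\Lambda(t)$ lies in the closed convex hull of the limit points of $\Lambda^j(t)$. Thus $w$ is a fluid trajectory. The inequalities supplied by Lemma 3 are strict, so $w^j(t_*)/t_*\in G_{a+1}$ for large $j$. This is a contradiction. □

**Proof of Theorem 2:** For large $s_0$, the set $s_0G_0$ contains the workload vector of an integer state. Start the process in this state at time $s_0$. Define stopping times by letting $s_{j+1}$ be the first $t\ge(1+\rho/2)s_j$ at which $W(t)/t\in G_{j+1}$, the class index being taken modulo $K$.

By the strong Markov property and Doob's inequality, on $\{s_j<\infty\}$ the conditional probability that (22) fails at $s=s_j$ is at most
$$\frac{C'}{s_j}\le\frac{C'}{s_0(1+\rho/2)^j},$$
for some constant $C'$. These bounds sum to less than $1/2$ when $s_0$ is large. By Lemma 4, with probability at least $1/2$, (22) holds at every $s_j$ and $s_{j+1}\le(1+2\rho)s_j$ for every $j$.

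On this event, a guard of class $j$ has workload at least $L\rho s_j$ at time $s_j$, by (G5). It loses at most $(2\rho+3\xi)s_j\le5\rho s_j$ before $s_{j+1}$. Hence $\sum_rW_r(t)\ge\rho t$ for all $t\ge s_0$. Since the process is irreducible and time homogeneous, (ii) follows.

For (i), take the smallest admissible $L$ with $2L2^{-L}\le\delta$. Then $L=O(\log(1/\delta))$, and $L\rho$ is at least a constant multiple of $\delta$. The quantity $(6M\eta^{-\alpha})^{1/(L-1)}$ is bounded by a constant depending only on $\alpha$, so $\gamma=O_\alpha(\eta^{-\alpha})$. Since $\eta=\rho L^{-6}$, the bound (10) is
$$O_\alpha\big((L\rho)^{-(1+\alpha)}L^{7\alpha}\log L\big).$$
This proves (i). □

**Remark 2.** *By Theorem 1, the network of Theorem 2 becomes stable if all its links are made ordinary, or if they all implement fair queueing. It then remains stable when all arrival rates are multiplied by any factor less than $1/\delta$.*

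**Remark 3.** *Multiplying all mean document sizes by a common factor, at fixed $\rho_r$, only changes the time scale. Documents can therefore be taken large compared with the window. The routes can also be made into paths of a graph by joining their consecutive links with private ordinary links of unit capacity, which are never saturated.*

### 4.5 The critical load

Consider all networks whose routes cross at most $k$ fair queueing links, with no restriction on the number of ordinary links or on the mean document sizes. Let $\delta_\alpha(k)$ be the supremum of the $\delta$ such that every one of these networks with load at most $\delta$ is stable under every selection.

**Theorem 3.** *For each $\alpha>0$ there is a constant $C_\alpha$ such that, for all $k\ge2$,*
$$(k+1)^{-1/(1+\alpha)}\le\delta_\alpha(k)\le C_\alpha\,k^{-1/(1+\alpha)}(\log k)^7.$$

**Proof:** The lower bound is contained in Theorem 1. For the upper bound, put $\delta=Bk^{-1/(1+\alpha)}(\log k)^7$, where $B$ is a large constant depending on $\alpha$. If $\delta>1/2$, then $\delta_\alpha(k)\le1<2\delta$. Otherwise $\log(1/\delta)\le\log k$. The number of fair queueing links per route in Theorem 2 is then at most $CB^{-(1+\alpha)}k(\log k)^{-6}\le k$, so $\delta_\alpha(k)\le\delta$. □

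**Remark 4.** *When fair queueing is mixed with FIFO, the critical load is $k^{-1/2+o(1)}$. When it is mixed with the discipline which minimizes potential delay, the critical load is $k^{-1/3+o(1)}$.*

## 5 Conclusion

Max-min fairness, proportional fairness and minimum potential delay each allow a network to carry any load below one. We have shown that this guarantee does not survive when the scheduler realizing the first is combined with a scheduler realizing one of the others. In the Markovian flow level model, the usable fraction of capacity can then be arbitrarily small. Its worst case value decays as a power of the number of fair queueing links per route, and we have determined the exponent.

The unstable networks are far from typical. They have $\exp(O_\alpha(\log^2(1/\delta)))$ routes, some of which are very long, and their mean document sizes vary widely. Theorem 1 shows that a large loss of capacity requires routes with many fair queueing links and routes with many ordinary links.

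Several questions remain open. We have not closed the polylogarithmic gap in Theorem 3, nor decided whether any capacity can be lost when $k=1$. We do not know whether instability at low load can occur when all routes have the same mean document size. Finally, we have assumed that a static regime is reached between flow arrivals and departures, and the packet level dynamics of a mixed network would require a separate study.
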